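\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\mr}{\textsc{MapReduce}\xspace}
\newcommand{\algo}{\textsc{Algorithm} $\mathcal{A}(\theta,\gamma)$\xspace}

\begin{document}

\title{Energy Efficient Scheduling of MapReduce Jobs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bampis et al.~(2014) gave a constant-factor approximation algorithm for the total weighted completion time of MapReduce jobs under an energy budget.
In their model tasks are non-preemptive and preassigned to processors, and speed $s$ requires power $s^\beta$ for a constant $\beta>1$.
We give a short proof of their whole tradeoff between energy and approximation ratio, by means of a different algorithm.
It rounds a convex program in ordering variables, and it needs neither $\alpha$-points nor a discretization of speed or time.
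For $\beta\ge2$ the same proof gives the ratio $4\cdot2^{\beta/(\beta-1)}+\varepsilon$ within the budget,
which is $16+\varepsilon$ instead of $37.52$ at $\beta=2$.
\end{abstract}

\section{Introduction}

A data center that runs MapReduce jobs can save energy by slowing down its servers, at the cost of finishing the jobs later.
The speed scaling model of Yao et al.~\cite{YDS} makes this precise: a task is a volume of work, and a processor working at speed $s$ draws power $s^\beta$.
The scheduler must therefore both order the tasks and divide the energy among them, and the best choice for each depends on the other.

We consider the problem posed by Bampis, Chau, Letsios, Lucarelli, Milis and Zois~\cite{BCLLMZ}.
A job has a weight, a release date, and Map and Reduce tasks that are tied to given processors.
Its Reduce tasks must wait for all of its Map tasks, and no task may be interrupted.
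The aim is a schedule of minimum total weighted completion time within an energy budget.
The main theorem of~\cite{BCLLMZ} states that, for all $\alpha\in(0,1)$ and $\gamma,\varepsilon>0$, one can achieve in polynomial time the ratio
$\frac{\gamma^2+3\gamma+1}{1-\alpha}(1+\varepsilon)$ using at most $\frac{1}{\gamma^{\beta-1}\alpha^\beta}$ times the budget.
The numerator drops to $\gamma+1$ if there are no precedence constraints, and to $\gamma$ if there are no release dates either.
The purpose of this paper is to prove this theorem more simply.

\paragraph{Related Work.}
With fixed speeds and no precedence constraints, the problem is the concurrent open shop; see Mastrolilli et al.~\cite{MQSSU}.
Chang et al.~\cite{CKKLLM} used it as a model of MapReduce.
Chen et al.~\cite{CKL} added the precedence constraints and obtained an 8-approximation algorithm.

For one speed-scalable processor, Carrasco et al.~\cite{CIS} approximated weighted completion time plus energy by rounding a linear program indexed by speeds and time intervals,
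and Megow and Verschae~\cite{MV} gave a PTAS under an energy budget.
The proof in~\cite{BCLLMZ} also uses a program indexed by speeds and intervals.
It bounds the makespan and the speeds of an optimal schedule, discretizes speed and time, and reads from the fractional solution an $\alpha$-point and a single speed for each task.
It then bounds the energy lost in this step and analyzes a list schedule in which a Reduce task may be blocked by a task of lower priority.
We know of no other proof of the theorem.
Later work on neighboring models treats multiprocessor jobs under an energy budget~\cite{KK} and flow time with MapReduce precedences~\cite{VN}.
Weighted completion time with convex controllable processing times is the subject of a recent preprint~\cite{HHS}, whose methods we have not compared with ours.

The ingredients of our proof have well-known origins.
Linear ordering variables go back to Potts~\cite{Potts}.
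Lemma~\ref{le:load} is modeled on the bound that Schulz~\cite{Schulz} and Hall et al.~\cite{HSSW} use for scheduling in order of LP completion times.
Energies serve as variables in~\cite{MV}, for a fixed order of the jobs.
Perspective functions are a standard tool for convexifying programs with indicator variables~\cite{FG}, also in scheduling with controllable processing times~\cite{AAG}.
Finally, we take from~\cite{BCLLMZ}, which builds on~\cite{CKL}, the ideas of holding a task back until a time given by the relaxation and of scaling all processing times by a common factor.

\paragraph{Our Results and Organization of the Paper.}
Let $x_{k,j}\in\{0,1\}$ indicate that job $k$ completes no later than job $j$, and let $p_{i,k}$ be the processing time of job $k$ on processor $i$.
The usual bound $C_j\ge\sum_k x_{k,j}\,p_{i,k}$ on the completion time of $j$ is not convex once the processing times are variables.
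Our main observation is that it becomes convex if we express $p_{i,k}$ through the energy of the task and replace $x_{k,j}$ by $x_{k,j}^{q}$, where $q=\beta/(\beta-1)$.
This replacement has no effect on the values $0$ and $1$.
In a fractional solution, $x_{k,j}+x_{j,k}\ge1$ makes the ordering variables at least $1/2$ on average, so only a factor $2^q$ is lost.
The program returns one speed per task, so speeds need no rounding, and it can ignore the precedence constraints altogether.

Section~\ref{se:def} fixes the notation and Section~\ref{se:cp} contains the proof.
For every constant $\beta>1$, Theorem~\ref{thm:tradeoff} gives all three guarantees of~\cite{BCLLMZ}, with $(\gamma+1)^2$ in place of $\gamma^2+3\gamma+1$.
Theorem~\ref{thm:budget} gives the ratios that our algorithm achieves within the budget.
For $\beta\ge2$ the program has $O(n^2+mn)$ variables and constraints, for $n$ jobs and $m$ processors.
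To cover $\beta<2$ by the same argument, we compare each job with $h=\lceil1/(\beta-1)\rceil$ jobs at a time.
The size is then still polynomial for constant $\beta$ but, unlike in~\cite{BCLLMZ}, its degree grows as $\beta$ approaches~$1$.
Section~\ref{se:con} concludes.

\section{Problem Definition and Notation}\label{se:def}

Let $\mathcal{J}$ be a set of $n$ jobs and $\mathcal{P}$ a set of $m$ processors.
Job $j$ has a weight $w_j>0$, a release date $r_j\ge0$, and at most one task $T_{i,j}$ on each processor $i$, of volume $v_{i,j}>0$.\footnote{Tasks of volume zero may be allowed. They are left out of the convex program and enter the algorithm with processing time zero.}
The set $\mathcal{T}$ of all tasks is partitioned into the Map tasks $\mathcal{M}$ and the Reduce tasks $\mathcal{R}$.
A processor executes one task at a time, without preemption.
No task of job $j$ may start before $r_j$, and no Reduce task of $j$ may start before all Map tasks of $j$ have completed.
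We write $C_{i,j}$ for the completion time of $T_{i,j}$, and $C_j=\max_i C_{i,j}$.
The subscripts $\min$ and $\max$ denote extreme values of the data.

Speed $s$ requires power $s^\beta$, where $\beta>1$ is a constant.
Throughout the paper we use the constants
\begin{equation*}
q=\frac{\beta}{\beta-1},\qquad h=\left\lceil\frac{1}{\beta-1}\right\rceil,\qquad L=h\left(1+\frac1h\right)^{q}.
\end{equation*}
They satisfy $h\le q\le h+1$. For every $\beta\ge2$ we have $h=1$ and $L=2^q$.

Since power is convex in the speed, we may assume that each task runs at one speed.
The energy $e$ and the processing time $p$ of a task of volume $v$ then determine each other:
\begin{equation}\label{eq:ep}
e=\frac{v^\beta}{p^{\beta-1}},\qquad\text{or equivalently}\qquad p=\frac{v^q}{e^{q-1}}.
\end{equation}

The \mr problem is to minimize $\sum_j w_jC_j$ over the schedules whose total energy is at most a given budget $E>0$.
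Let $OPT$ be the optimal value.
An \emph{$a$-energy $b$-approximation algorithm} computes in polynomial time a schedule with energy at most $aE$ and objective value at most $b\cdot OPT$.
We omit ``$a$-energy'' when $a=1$.
As usual, the input is rational and powers can be evaluated to any precision in polynomial time.

\section{A Convex Programming Approach}\label{se:cp}

We first obtain from a relaxation a processing time for each task and a target time for each job,
such that the jobs with target at most $t$ occupy each processor for at most $Lt$ time units.
One sort on each processor then turns these numbers into a schedule.

\subsection{Convex Programming Relaxation}

The variable $C_j$ stands for the completion time of job $j$, and $e_{i,j}$ for the energy of task $T_{i,j}$.
For a job $k$ and a tuple $A\in\mathcal{J}^h$, the variable $x_{k,A}$ indicates that $k$ completes no later than the last job of $A$.
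Tuples may contain repetitions, and $k$ may occur in $A$.
For $B=(j_0,\ldots,j_h)$, let $B_{-\ell}$ be $B$ with the entry in position $\ell$ deleted.
\begin{align}
 & (CP): \text{minimize} \sum_{j\in\mathcal{J}} w_jC_j \quad\text{subject to:} && \notag\\
 & \sum_{T_{i,j}\in\mathcal{T}} e_{i,j}\le E && \label{cp:energy}\\
 & C_j\ge r_j && \forall j\in\mathcal{J} \label{cp:release}\\
 & \sum_{\ell=0}^{h} x_{j_\ell,B_{-\ell}}\ge h && \forall B=(j_0,\ldots,j_h)\in\mathcal{J}^{h+1} \label{cp:order}\\
 & \sum_{k:\,T_{i,k}\in\mathcal{T}} x_{k,A}^{q}\,\frac{v_{i,k}^q}{e_{i,k}^{q-1}}\le\sum_{\ell=1}^h C_{j_\ell} && \forall i\in\mathcal{P},\ A=(j_1,\ldots,j_h)\in\mathcal{J}^h \label{cp:load}\\
 & 0\le x_{k,A}\le1,\quad e_{i,j}>0 && \forall k\in\mathcal{J},\ A\in\mathcal{J}^h,\ T_{i,j}\in\mathcal{T} \notag
\end{align}
The reader may keep in mind the case $h=1$.
There, (\ref{cp:order}) reads $x_{k,j}+x_{j,k}\ge1$, and by~(\ref{eq:ep}) constraint~(\ref{cp:load}) reads $\sum_k x_{k,j}^q\,p_{i,k}\le C_j$.

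\begin{lemma}\label{le:relax}
The program (CP) is convex, and its optimal value is at most $OPT$.
\end{lemma}
\begin{proof}
The only nonlinear terms are positive multiples of $x^q/e^{q-1}=e\,(x/e)^q$.
This is the perspective of the convex function $x^q$, so it is jointly convex for $x\ge0$ and $e>0$.

Given a feasible schedule, take its completion times and energies.
Set $x_{k,A}=1$ if $C_k\le\max_{j\in A}C_j$, and $x_{k,A}=0$ otherwise.
Constraints (\ref{cp:energy}) and~(\ref{cp:release}) clearly hold.
At most one entry of a tuple $B$ completes strictly after all the other entries, which gives~(\ref{cp:order}).
By~(\ref{eq:ep}), the left side of~(\ref{cp:load}) is the total processing time of some tasks that processor $i$ completes by time $\max_{j\in A}C_j$.
Hence (\ref{cp:load}) holds too.
\qed
\end{proof}

The next proposition is the routine check that the ellipsoid method applies. Nothing from its proof is used later.

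\begin{proposition}\label{prop:solve}
For every $\varepsilon>0$, a feasible solution to (CP) of value at most $(1+\varepsilon)OPT$ can be computed in time polynomial in the encoding lengths of the instance and of $\varepsilon$.
\end{proposition}
\begin{proof}
We use the following result~\cite[Section~4.3]{GLS}.
Let a compact convex set $K$ be given by a ball inside it, a ball around it, and a polynomial time test which, for a point $y$ and $\delta>0$,
correctly asserts either that $y$ is within distance $\delta$ of $K$ or that the $\delta$-ball around $y$ is not contained in $K$.
Then a point of $K$ minimizing a linear function up to an additive error $\eta$ can be found in time polynomial in the encoding lengths of the balls, the function and $\eta$.\footnote{In~\cite{GLS} the output lies within a chosen distance $\delta$ of $K$ and is compared with the points at depth $\delta$ in $K$. If the inner ball has radius $\rho$, moving a fraction $\delta/\rho$ of the way to its center brings the output into $K$ and a minimizer to depth $\delta$. This gives the stated form.}

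Let $U$ be an integer of polynomial length with $U\ge r_{\max}+|\mathcal{T}|v_{\max}^q(2|\mathcal{T}|/E)^{q-1}$,
and let $K$ consist of the feasible solutions of value at most $2U\sum_jw_j$.
This bounds every variable, and $K$ contains the box
\begin{equation*}
\frac{h}{h+1}\le x_{k,A}\le1,\qquad \frac{E}{2|\mathcal{T}|}\le e_{i,j}\le\frac{E}{|\mathcal{T}|},\qquad U\le C_j\le2U,
\end{equation*}
so we have both balls.
The set $K$ is closed, since (\ref{cp:order}) forces $x_{k,(k,\ldots,k)}\ge1/2$ and then (\ref{cp:load}) keeps $e_{i,k}$ away from zero.
To test a point, check the linear constraints exactly.
If they hold, compute the slacks in~(\ref{cp:load}) to within $\delta/2$.
This shows either that the point is in $K$, or that some slack is below $\delta$, in which case lowering one $C_j$ by $\delta$ leaves $K$.
Finally, $OPT\ge w_{\min}v_{\max}^q/E^{q-1}$ by~(\ref{eq:ep}), so it suffices to take $\eta$ at most $\varepsilon$ times this bound and to apply Lemma~\ref{le:relax}.
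\qed
\end{proof}

Let $(\bar{x},\bar{e},\bar{C})$ be the solution given by Proposition~\ref{prop:solve},
and let $\bar{p}_{i,j}=v_{i,j}^q/\bar{e}_{i,j}^{\,q-1}$ be the processing time that corresponds to the energy $\bar{e}_{i,j}$.

\begin{lemma}\label{le:load}
For every processor $i$ and every $t\ge0$, the set $S=\{k: T_{i,k}\in\mathcal{T},\ \bar{C}_k\le t\}$ satisfies $\sum_{k\in S}\bar{p}_{i,k}\le Lt$.
\end{lemma}
\begin{proof}
Let $P=\sum_{k\in S}\bar{p}_{i,k}$ and assume that $P>0$.
Draw the entries of $B=(j_0,\ldots,j_h)$ independently from $S$, choosing $k$ with probability $\bar{p}_{i,k}/P$.
Put $A=(j_1,\ldots,j_h)$ and $X=\bar{x}_{j_0,A}$.
Each of the $h+1$ terms in~(\ref{cp:order}) is distributed like $X$, so $\mathbb{E}[X]\ge\frac{h}{h+1}$.
By~(\ref{cp:load}),
\begin{equation*}
P\cdot\mathbb{E}[X^q\mid A]=\sum_{k\in S}\bar{x}_{k,A}^{\,q}\,\bar{p}_{i,k}\le ht .
\end{equation*}
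Taking expectations and using Jensen's inequality, we get $P\bigl(\frac{h}{h+1}\bigr)^q\le ht$, that is, $P\le Lt$.
\qed
\end{proof}

\subsection{The Algorithm}

\algo has two parameters, $\theta\ge1$ and $\gamma>0$.
It gives each task a label, which serves both as its earliest starting time and as its sorting key.
The processors then work independently of each other.

\begin{algorithm}[ht]
\algo
\begin{algorithmic}[1]
\STATE Compute $(\bar{x},\bar{e},\bar{C})$ by Proposition~\ref{prop:solve}.
\STATE Give each task $T_{i,j}$ the processing time $p_{i,j}=\frac{\theta\gamma}{L}\,\bar{p}_{i,j}$.
\STATE Give it the label $\lambda_{i,j}=\theta\bar{C}_j$ if $T_{i,j}\in\mathcal{M}$, and $\lambda_{i,j}=(\gamma+1)\theta\bar{C}_j$ if $T_{i,j}\in\mathcal{R}$.
\STATE On each processor, run the tasks in non-decreasing order of labels. Start each one at its label or when the previous one completes, whichever is later.
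\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every constant $\beta>1$ and all $\theta\ge1$ and $\gamma,\varepsilon>0$,
\algo is a $\bigl(\frac{L}{\theta\gamma}\bigr)^{\beta-1}$-energy $\theta(\gamma+1)^2(1+\varepsilon)$-approximation algorithm for the \mr problem.
\end{theorem}
\begin{proof}
By~(\ref{eq:ep}), task $T_{i,j}$ uses energy $\bigl(\frac{L}{\theta\gamma}\bigr)^{\beta-1}\bar{e}_{i,j}$, so the energy bound follows from~(\ref{cp:energy}).

Consider a task $T_{i,j}$ together with the tasks that precede it on processor $i$.
All of them have labels at most $\lambda_{i,j}$, so they belong to jobs $k$ with $\bar{C}_k\le\lambda_{i,j}/\theta$.
By Lemma~\ref{le:load}, their total processing time is at most
\begin{equation}\label{eq:prefix}
\frac{\theta\gamma}{L}\cdot L\cdot\frac{\lambda_{i,j}}{\theta}=\gamma\lambda_{i,j}.
\end{equation}
None of them waits for its label after time $\lambda_{i,j}$, so the processor is busy from then until $T_{i,j}$ completes. Therefore
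\begin{equation}\label{eq:task}
C_{i,j}\le(\gamma+1)\lambda_{i,j}.
\end{equation}

By~(\ref{eq:task}), the Map tasks of job $j$ complete by time $(\gamma+1)\theta\bar{C}_j$, which is the label of its Reduce tasks.
Moreover, no task of $j$ starts before $\theta\bar{C}_j\ge r_j$.
The schedule thus respects the precedence constraints and the release dates.
Again by~(\ref{eq:task}), we have $C_j\le\theta(\gamma+1)^2\bar{C}_j$ for every job $j$, and $\sum_jw_j\bar{C}_j\le(1+\varepsilon)OPT$ completes the proof.\footnote{For rational output, first round $\theta$ and $\gamma$ slightly up if necessary. Then round each $p_{i,j}$ up by a factor of at most $1+\varepsilon$ and multiply all labels by $1+\varepsilon$. The energy does not increase, the bound $\gamma\lambda_{i,j}$ in~(\ref{eq:prefix}) still holds, and the loss is absorbed by starting with a smaller $\varepsilon$.}
\qed
\end{proof}

\begin{corollary}\label{cor:special}
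With the same parameters and energy bound, one can achieve the ratio $\theta(\gamma+1)(1+\varepsilon)$ if there are no precedence constraints,
and the ratio $\theta\gamma(1+\varepsilon)$ if in addition all release dates are zero.
\end{corollary}
\begin{proof}
Give every task of job $j$ the label $\theta\bar{C}_j$. The first ratio follows from~(\ref{eq:task}).
For the second, run the tasks in the same order from time $0$ without idle time, and use~(\ref{eq:prefix}).
\qed
\end{proof}

It remains to choose the parameters. One choice gives the tradeoff of~\cite[Theorem~2]{BCLLMZ}, with a smaller ratio in the general case.

\begin{theorem}\label{thm:tradeoff}
For every constant $\beta>1$ and all $\alpha\in(0,1)$ and $\gamma,\varepsilon>0$, the \mr problem has a
$\frac{1}{\gamma^{\beta-1}\alpha^\beta}$-energy $\frac{(\gamma+1)^2}{1-\alpha}(1+\varepsilon)$-approximation algorithm.
With the same energy bound, the ratio is $\frac{\gamma+1}{1-\alpha}(1+\varepsilon)$ if there are no precedence constraints,
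and $\frac{\gamma}{1-\alpha}(1+\varepsilon)$ if in addition all release dates are zero.
\end{theorem}
\begin{proof}
Setting $\theta=1/(1-\alpha)$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:special} gives the three ratios.
Since $h\le q\le h+1$ and $\alpha^h(1-\alpha)$ is largest at $\alpha=\frac{h}{h+1}$, we have
\begin{equation*}
\alpha^q(1-\alpha)\le\alpha^h(1-\alpha)\le\frac{1}{h(1+1/h)^{h+1}}\le\frac1L .
\end{equation*}
Hence the energy factor $\bigl(L(1-\alpha)/\gamma\bigr)^{\beta-1}$ is at most $(\gamma\alpha^q)^{-(\beta-1)}=\frac{1}{\gamma^{\beta-1}\alpha^\beta}$.
\qed
\end{proof}

This also covers the other forms in which~\cite{BCLLMZ} states its guarantee.
Theorem~1 there compares the output, whose speeds are unrestricted, with the best schedule that uses only discretized speeds.
That schedule costs at least $OPT$, so our algorithm satisfies the same bound.
Theorem~3 there, which allows no extra energy, follows by taking $\gamma=\alpha^{-q}$.
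In that case it is more convenient to choose $\theta$ and $\gamma$ directly.

\begin{theorem}\label{thm:budget}
For every constant $\beta>1$ and every $\varepsilon>0$, the \mr problem has a $4L(1+\varepsilon)$-approximation algorithm.
The ratio is $(L+1)(1+\varepsilon)$ if there are no precedence constraints, and $L(1+\varepsilon)$ if in addition all release dates are zero.
Here $L=h(1+1/h)^q$, which equals $2^{\beta/(\beta-1)}$ when $\beta\ge2$.
\end{theorem}
\begin{proof}
Take $(\theta,\gamma)=(L,1)$ in Theorem~\ref{thm:main} and $(\theta,\gamma)=(1,L)$ in Corollary~\ref{cor:special}.
\qed
\end{proof}

Table~\ref{tbl:ratios} compares these ratios with the earlier ones.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c||c|c|c}
$\beta$ & general & no precedences & no precedences, no release dates\\
\hline\hline
2   & 16.00 (37.52) & 5.00 (9.44) & 4.00 (6.75)\\
2.2 & 14.26 (34.89) & 4.57 (8.84) & 3.57 (6.29)\\
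2.4 & 13.13 (33.01) & 4.29 (8.41) & 3.29 (5.97)\\
2.6 & 12.34 (31.59) & 4.09 (8.09) & 3.09 (5.72)\\
2.8 & 11.76 (30.50) & 3.94 (7.84) & 2.94 (5.53)\\
3   & 11.32 (29.62) & 3.83 (7.64) & 2.83 (5.38)
\end{tabular}
\end{center}
\caption{The ratios of Theorem~\ref{thm:budget}, rounded up and without the factor $1+\varepsilon$. The ratios of~\cite{BCLLMZ} are in parentheses.}
\label{tbl:ratios}
\end{table}

\section{Conclusions}\label{se:con}

For every constant $\beta>1$, the guarantees of Bampis et al.\ follow from a convex relaxation, an averaging argument and a sorting rule.
The key step is to raise the ordering variables to the power $\beta/(\beta-1)$, which lets one program choose the order and the speeds together.
Two questions remain.
Lemma~\ref{le:relax} uses neither the precedence constraints nor the absence of preemption, and a relaxation that exploits them might lower the factor $4$ in Theorem~\ref{thm:budget}.
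It would also be interesting to find an equally simple relaxation that gives these guarantees for $\beta$ close to $1$ and whose size does not depend on $\beta$.

\end{document}
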